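# A SHORT PROOF OF THE TRUE ARMIJO CONDITION FOR FEDERATED ZEROTH-ORDER LINE SEARCH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

SurrFedZO and ProbFedZO choose a step size by testing a polynomial surrogate in place of the federated objective. Their main guarantee is that a step passing the test satisfies an Armijo condition for the objective itself, provided the model error is small. The guarantee is deterministic under full participation and holds with a stated probability under client sampling. Its known proof uses a uniform bound on the gradient error, pseudo-inverse whitening, and matrix concentration without replacement. We give a proof that needs none of these. We measure the model error in the norm $\sup|h(\mathbf z)|/\|\mathbf z\|$, which controls both sides of the Armijo inequality, and we control the estimated covariance through scalar averages. The proof is self-contained and covers ridge regularization, adaptively chosen steps, and estimated covariance. It also gives a smaller model-error constant and reduces the covariance failure probability from $\delta$ to $\delta^2$.

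## 1 INTRODUCTION

In federated optimization, each trial step of a line search costs a round of communication. Anonymous (2026), called *the source* below, avoids this cost by fitting a polynomial to one batch of client evaluations and searching on that polynomial. Its main theorem transfers the Armijo condition from the polynomial to the global objective. We cite its results with the prefix S. The general statement is Theorem S4, and Theorems S1 and S3 give the full-participation case.

The source reaches Theorem S4 through eight lemmas, two propositions and Theorem S3. It also imports the matrix Hoeffding inequality and a comparison theorem for sampling matrices without replacement. We know of no other proof. This note proves all three theorems from three short lemmas, using only Taylor's theorem, elementary linear algebra, and the Cauchy–Schwarz and Markov inequalities.

The simplifications are the following.

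- **One norm for the model error.** A bound $|h(\mathbf z)|\le\varepsilon\|\mathbf z\|$ controls both the value of $h$ at the step and its slope at the origin. The poisedness constant bounds the fitting operator in this norm, so the model error follows from the Taylor remainder for function values alone.
- **No whitening.** The sampling errors of the tests form a finite-dimensional space of random variables. One orthonormal basis controls all of them, even when the covariance is singular.
- **No matrix concentration.** The source's covariance correction already contains a factor equal to the number of probes. That factor pays for bounding the covariance entry by entry.

## 2 RELATED WORKS

**Polynomial models in derivative-free optimization.** Subtracting a Taylor polynomial that the fit reproduces is classical (Ciarlet & Raviart, 1972; Conn et al., 2009), and the source does so too. Our estimate is an instance of Lebesgue's lemma (DeVore & Lorentz, 1993, Chapter 2). Chaudhry et al. (2026) require gradient accuracy only at the center of the trust region, and divide interpolation residuals by probe lengths to obtain it. We use this weight as a norm on the whole error function, so that one estimate serves for both value and slope. The ridge computation and the final comparison of Armijo constants follow Lemma S11 and Theorem S3.

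**Simultaneous confidence and finite populations.** Controlling all linear contrasts by one event is due to Scheffé (1953) and is also the source's strategy. Its distribution-free form is the multivariate Chebyshev inequality (Chen, 2007). Our Lemma 2 is a coordinate-free version of the proof of Navarro (2013). For the covariance, the source uses Tropp (2012), which rests on Lieb's concavity theorem, together with Gross & Nesme (2010). We use the entrywise union bound familiar from covariance estimation (Bickel & Levina, 2008). The scalar tail bound it needs is a weak form of the inequality of Hoeffding (1963). We prove that bound from Maclaurin's inequality (Hardy et al., 1952), which we also prove.

## 3 SURRFEDZO: THE SURROGATE TEST

### 3.1 Setup and notation

Fix one round. The objective is $F=\frac1N\sum_{i=1}^N F_i$, the iterate is $\mathbf w$, and $\mathbf V$ has $r$ orthonormal columns. Put

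$$f(\mathbf z)=F(\mathbf w+\mathbf V\mathbf z)-F(\mathbf w),\qquad \Omega=\{\mathbf z\in\mathbb R^r:\|\mathbf z\|\le\Delta\}.$$

The probes are $\mathbf z^1,\dots,\mathbf z^K\in\Omega$, and $\mathbf z^0=\mathbf 0$. Client $i$ has the response vector $\mathbf y_i\in\mathbb R^K$ with entries $y_i^k=F_i(\mathbf w+\mathbf V\mathbf z^k)-F_i(\mathbf w)$. The mean $\boldsymbol\mu$ of these $N$ vectors has entries $f(\mathbf z^k)$.

### 3.2 Surrogate

Let $p\ge1$ and $\gamma,c_0>0$. The polynomial kernel factors as $(\gamma\,\mathbf z'^\top\mathbf z+c_0)^p=\boldsymbol\phi(\mathbf z')^\top\boldsymbol\phi(\mathbf z)$, where

$$\boldsymbol\phi(\mathbf z)=\boldsymbol\psi(\mathbf z/\Delta),\qquad \psi_\alpha(\mathbf x)=\sqrt{c_\alpha}\,\mathbf x^\alpha,\qquad c_\alpha>0,\quad|\alpha|\le p .$$

Let $\boldsymbol\Phi$ have rows $\boldsymbol\phi(\mathbf z^k)^\top$ for $k=0,\dots,K$. The anchored fit to data $\mathbf v\in\mathbb R^K$ with ridge $\lambda\ge0$ is

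$$\mathbf a^\lambda(\mathbf z)^\top\mathbf v:=\big(\boldsymbol\phi(\mathbf z)-\boldsymbol\phi(\mathbf 0)\big)^\top\boldsymbol\beta_\lambda(\mathbf v),\qquad \boldsymbol\beta_\lambda(\mathbf v)=(\boldsymbol\Phi^\top\boldsymbol\Phi+\lambda\mathbf I)^{-1}\boldsymbol\Phi^\top\begin{pmatrix}0\\ \mathbf v\end{pmatrix}.\tag{1}$$

This is the source's kernel formula, because $\boldsymbol\Phi^\top(\boldsymbol\Phi\boldsymbol\Phi^\top+\lambda\mathbf I)^+=(\boldsymbol\Phi^\top\boldsymbol\Phi+\lambda\mathbf I)^{-1}\boldsymbol\Phi^\top$ for $\boldsymbol\Phi$ of full column rank, by the singular value decomposition. The *population surrogate* is $M(\mathbf z)=\mathbf a^\lambda(\mathbf z)^\top\boldsymbol\mu$.

The following hypotheses are implied by either of Assumptions S5 and S6.

**Assumption 1** (Smoothness, design, ridge).

(i) *$f$ is $C^p$ near $\Omega$, and its $p$th derivative is $L_p$-Lipschitz on $\Omega$.*

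(ii) *$\boldsymbol\Phi$ has full column rank, and $\Delta\sum_{k=1}^K\|\nabla a_k^0(\mathbf z)\|\le\Lambda$ on $\Omega$.*

(iii) *Either $\lambda=0$, or $\lambda=\lambda_0\Delta^p$ with $\Delta\le1$ and $\sum_{1\le|\alpha|\le p}|\partial^\alpha f(\mathbf 0)|/(\alpha!\sqrt{c_\alpha})\le G$.*

Let $\omega$ be the least singular value of $\boldsymbol\Phi$, and let $\Psi=\sup_{\|\mathbf x\|\le1}\|\nabla\boldsymbol\psi(\mathbf x)\|_{\rm op}$. The source's constants are

$$\kappa_{\rm reg}=\frac{\lambda_0\Psi}{\omega^2}\Big(G+\frac{\sqrt{K+1}\,L_p}{(p+1)!\,\omega}\Big),\qquad \kappa_{eg}=\frac{(p+1+\Lambda)L_p}{(p+1)!}+\kappa_{\rm reg},$$

with $\kappa_{\rm reg}=0$ when $\lambda=0$.

### 3.3 The Armijo test

Fix $c\in(0,1)$. A *candidate* is a pair $(\eta,\mathbf d)$ with $\eta>0$ and $\eta\mathbf d\in\Omega$. Taking it changes $F$ by $f(\eta\mathbf d)$. Its two *test vectors* are

$$\mathbf u=-\nabla\mathbf a^\lambda(\mathbf 0)\,\mathbf d,\qquad \mathbf b=\mathbf a^\lambda(\eta\mathbf d)+c\eta\,\mathbf u,$$

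where $\nabla\mathbf a^\lambda$ is the Jacobian. They give the slope and the Armijo residual of $M$:

$$s:=-\nabla M(\mathbf 0)^\top\mathbf d=\mathbf u^\top\boldsymbol\mu,\qquad M(\eta\mathbf d)+c\eta s=\mathbf b^\top\boldsymbol\mu .$$

The candidate is *accepted* if $\mathbf b^\top\boldsymbol\mu\le0$. The direction used by SurrFedZO has $s>0$ whenever $\nabla M(\mathbf 0)\ne\mathbf 0$. We use nothing else about how candidates are chosen.

## 4 PROBFEDZO: THE UNCERTAINTY-CORRECTED TEST

### 4.1 Sampling uncertainty

Condition on the history and the probes. Let $S$ be a uniformly random set of $m$ clients, where $2\le m\le N$. Write $\bar{\mathbf y}$ for the sample mean and $\mathbf e=\bar{\mathbf y}-\boldsymbol\mu$. Let $\boldsymbol\Sigma$ and $\widehat{\boldsymbol\Sigma}$ be the population and sample covariances of the responses, with denominators $N-1$ and $m-1$. The usual finite-population formula, recorded in Assumption S1, is

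$$\mathbf C:=\mathbb E[\mathbf e\mathbf e^\top]=\zeta\boldsymbol\Sigma,\qquad \zeta=\frac{N-m}{Nm}.$$

### 4.2 Probabilistic Armijo test

Fix $\kappa>0$. For a positive semidefinite matrix $\mathbf A$, write $\|\mathbf v\|_{\mathbf A}=\sqrt{\mathbf v^\top\mathbf A\mathbf v}$. A tested candidate is *certified* if

$$\underline s:=\mathbf u^\top\bar{\mathbf y}-\kappa\|\mathbf u\|_{\mathbf A}>0,\qquad \mathbf b^\top\bar{\mathbf y}+\kappa\|\mathbf b\|_{\mathbf A}\le0.\tag{2}$$

Both $\mathbf A$ and the tested candidates may depend on $S$. Theorem S4 treats $\mathbf A=\mathbf C$ and the inflated estimate $\mathbf A=\zeta(\widehat{\boldsymbol\Sigma}+\varepsilon_C\mathbf I)$.

**Definition 1** (Admissible dimension). *A number $D$ is admissible if some random variable $W\ge0$ with $\mathbb EW^2\le D$ satisfies $|\mathbf v^\top\mathbf e|\le W\|\mathbf v\|_{\mathbf C}$ simultaneously for the test vectors $\mathbf v$ of all tested candidates.*

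Every effective dimension admissible under Definition S1 has this property.

## 5 THEORETICAL GUARANTEES

We treat the model error first and then add the sampling error. Assumption 1 is in force throughout. Complete proofs are in Appendices A and B.

### 5.1 Full client participation

For a function $h$ on $\Omega$ with $h(\mathbf 0)=0$, define

$$\|h\|_*=\sup_{\mathbf z\in\Omega\setminus\{\mathbf 0\}}\frac{|h(\mathbf z)|}{\|\mathbf z\|}.$$

For $C^1$ functions, the mean value theorem gives $\|h\|_*\le\sup_\Omega\|\nabla h\|$.

**Lemma 1** (Model error).

$$\|f-M\|_*\le\kappa_*\Delta^p,\qquad \kappa_*:=\frac{(1+\Lambda)L_p}{(p+1)!}+\kappa_{\rm reg}\le\kappa_{eg}.$$

**Theorem 1** (True Armijo condition). *Let $\varepsilon\ge\|f-M\|_*$. Every accepted candidate satisfies the following.*

(i) *$f(\eta\mathbf d)\le-c\eta s+\varepsilon\eta\|\mathbf d\|$.*

(ii) *If $s>0$ and $\varepsilon\|\mathbf d\|\le\theta cs$ for some $\theta\in[0,1)$, then $f(\eta\mathbf d)\le-(1-\theta)c\eta s<0$. Moreover,*

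$$F(\mathbf w+\eta\mathbf V\mathbf d)\le F(\mathbf w)+c'\eta\,\nabla F(\mathbf w)^\top\mathbf V\mathbf d\tag{3}$$

*for every $c'\in(0,\bar c]$, where*

$$\bar c=\frac{cs-\varepsilon\|\mathbf d\|}{s+\varepsilon\|\mathbf d\|}\ge\frac{(1-\theta)c}{1+\theta c}.$$

The choices $\varepsilon=\sup_\Omega\|\nabla f-\nabla M\|$ and $\varepsilon=\kappa_{eg}\Delta^p$ give Theorems S1 and S3; Remark 2 compares the two. Lemma 1 also permits $\varepsilon=\kappa_*\Delta^p$.

### 5.2 Partial client participation

**Lemma 2** (Simultaneous sampling control). *If a fixed subspace $\mathcal U\subseteq\mathbb R^K$ contains the test vectors of all tested candidates, then $\dim(\mathbf C^{1/2}\mathcal U)$ is admissible. In particular, however the candidates are chosen, one may take*

$$D=\min\Big\{\operatorname{rank}\mathbf C,\ \binom{r+p}{p}-1\Big\}\le\min\{K,N-1\}.$$

**Lemma 3** (Estimated covariance). *Suppose $|y_i^k|\le B$ for all $i,k$, where $B>0$. For $\delta\in(0,1)$ put*

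$$\tau=\sqrt{\frac{8\log(2K/\delta)}{m}},\qquad \varepsilon^{\rm det}=\frac{NKB^2}{N-1},\qquad \varepsilon_C^\star=\min\Big\{\varepsilon^{\rm det},\ \frac{3\tau mKB^2}{m-1}\Big\}.$$

*Then $\boldsymbol\Sigma\preceq\varepsilon^{\rm det}\mathbf I$. With probability at least $1-\delta^2$, also $\boldsymbol\Sigma\preceq\widehat{\boldsymbol\Sigma}+\varepsilon_C^\star\mathbf I$.*

**Theorem 2** (True Armijo condition under client sampling). *Let $D$ be admissible and let $\varepsilon\ge\|f-M\|_*$. With probability at least $[1-D/\kappa^2-\pi]_+$, where $\pi=\Pr(\mathbf C\not\preceq\mathbf A)$, every certified candidate satisfies the following.*

(i) *$s\ge\underline s>0$ and $f(\eta\mathbf d)\le-c\eta\underline s+\varepsilon\eta\|\mathbf d\|$.*

(ii) *If $\varepsilon\|\mathbf d\|\le\theta c\underline s$ for some $\theta\in[0,1)$, then $f(\eta\mathbf d)\le-(1-\theta)c\eta\underline s<0$, and (3) holds for $0<c'\le(1-\theta)c/(1+\theta c)$.*

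*For $\mathbf A=\mathbf C$ we have $\pi=0$. For $\mathbf A=\zeta(\widehat{\boldsymbol\Sigma}+\varepsilon_C\mathbf I)$ and responses bounded by $B$, we have $\pi\le\delta^2$ if $\varepsilon_C\ge\varepsilon_C^\star$, and $\pi=0$ if $\varepsilon_C\ge\varepsilon^{\rm det}$ or $m=N$.*

For $m<N$, the inflation used in the source is

$$\varepsilon_C=\min\Big\{\varepsilon^{\rm det},\ \frac{4mKB^2}{m-1}\Big(\tau+\frac{\log(4K/\delta)}{2m}\Big)\Big\}\ge\varepsilon_C^\star .$$

Theorem 2 with $\varepsilon=\kappa_{eg}\Delta^p$ therefore contains all of Theorem S4, with $\delta^2$ in place of its $\delta$.

**Remark 1** (The uninflated rule). Proposition S1 is printed with plug-in standard errors, that is, with $\varepsilon_C=0$. The source's appendix excludes this case (Remark S7), and the exclusion is necessary. Take $r=p=K=1$, $\mathbf V=1$, $z^1=\Delta=1$ and $\lambda=w=0$. Let $F_i(w)=-w$ for $i<N$ and $F_N(w)=Nw$, so that $f(z)=M(z)=z/N$. With probability $1-m/N$ the sample misses client $N$, giving $\bar y=-1$ and $\widehat\Sigma=0$. Every positive step in $\Omega$ then passes (2) for every $\kappa$, although it increases $F$.

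## 6 CONCLUSION

The true Armijo condition follows from two estimates: $|f(\mathbf z)-M(\mathbf z)|\le\varepsilon\|\mathbf z\|$ for the model, and $|\mathbf v^\top\mathbf e|\le\kappa\|\mathbf v\|_{\mathbf A}$ for the sample. Both have elementary proofs, with constants at least as good as the source's. The source's bound on aggregate progress comes from summing Theorem 1(i) over rounds, and we have not changed that step.

# A PROOFS OF SAMPLING CONTROL

### A.1 Admissible dimensions

*Proof of Lemma 2.* The random variables $\mathbf v^\top\mathbf e$, for $\mathbf v\in\mathcal U$, form a subspace of $L^2$. The norm of $\mathbf v^\top\mathbf e$ is $\|\mathbf v\|_{\mathbf C}$, so this subspace has dimension $n=\dim(\mathbf C^{1/2}\mathcal U)$. Choose an orthonormal basis $\xi_1,\dots,\xi_n$ and put $W=(\sum_j\xi_j^2)^{1/2}$. Then $\mathbb EW^2=n$.

Each $\mathbf v^\top\mathbf e$ equals $\sum_jx_j\xi_j$ with $\|\mathbf x\|=\|\mathbf v\|_{\mathbf C}$. This identity holds at every sample $S$, since every sample has positive probability. Cauchy–Schwarz gives $|\mathbf v^\top\mathbf e|\le W\|\mathbf v\|_{\mathbf C}$ for all $S$ and all $\mathbf v\in\mathcal U$.

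For the last claim, $\mathbf a^\lambda$ is a vector-valued polynomial of degree at most $p$ with no constant term. Its $\binom{r+p}{p}-1$ coefficient vectors span a fixed subspace containing every $\mathbf u$ and $\mathbf b$. Finally, $n\le\operatorname{rank}\mathbf C\le\min\{K,N-1\}$, because the $N$ vectors $\mathbf y_i-\boldsymbol\mu\in\mathbb R^K$ sum to zero. □

### A.2 Estimated covariance

*Proof of Lemma 3.* Rescale so that $B=1$. Then $\operatorname{tr}\boldsymbol\Sigma\le\frac1{N-1}\sum_i\|\mathbf y_i\|^2\le\varepsilon^{\rm det}$, which proves the first claim. If $\tau>1$, then $\varepsilon_C^\star=\varepsilon^{\rm det}$ and the second claim follows. So assume $\tau\le1$. Write $\langle\cdot\rangle$ for the average over all clients and $\langle\cdot\rangle_S$ for the average over $S$.

*Step 1: one scalar average.* For positive numbers $h_1,\dots,h_N$, Maclaurin's inequality states that

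$$\mathbb E\prod_{i\in S}h_i\le\langle h\rangle^m.\tag{4}$$

To prove it, note that the left side is an affine function of $h_i+h_j$ and $h_ih_j$, with a nonnegative coefficient on the product. If $h_i<\langle h\rangle<h_j$, replace this pair by $\langle h\rangle$ and $h_i+h_j-\langle h\rangle$. The sum is unchanged and the product increases. After at most $N$ replacements all entries equal $\langle h\rangle$, which proves (4).

Now let $x_1,\dots,x_N\in[-1,1]$. Fix a sign and put $g_i=\pm\frac\tau2(x_i-\langle x\rangle)$. Then $|g_i|\le1$, $\langle g\rangle=0$ and $\langle g^2\rangle\le\tau^2/4$. Since $e^g\le1+g+g^2$ on $[-1,1]$, we have $\langle e^g\rangle\le e^{\tau^2/4}$. Markov's inequality and (4) give

$$\Pr\big(\pm(\langle x\rangle_S-\langle x\rangle)>\tau\big)\le e^{-m\tau^2/2}\,\mathbb E\prod_{i\in S}e^{g_i}\le e^{-m\tau^2/4}=\frac{\delta^2}{4K^2}.\tag{5}$$

*Step 2: the entries.* Apply (5), with both signs, to the $K+K^2\le2K^2$ lists $(y_i^k)_i$ and $(y_i^ky_i^l)_i$. With probability at least $1-\delta^2$, all their sample averages are within $\tau$ of their population averages.

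The matrix $\frac{N-1}N\boldsymbol\Sigma$ has entries $\langle y^ky^l\rangle-\langle y^k\rangle\langle y^l\rangle$, and $\frac{m-1}m\widehat{\boldsymbol\Sigma}$ has the same entries with sample averages. All these averages lie in $[-1,1]$. On the event above, the matrices therefore differ by at most $3\tau$ in each entry, and so by at most $3\tau K$ in operator norm. Hence

$$\tfrac{m-1}m\boldsymbol\Sigma\preceq\tfrac{N-1}N\boldsymbol\Sigma\preceq\tfrac{m-1}m\widehat{\boldsymbol\Sigma}+3\tau K\,\mathbf I .$$

Multiply by $m/(m-1)$ and combine with the first claim. □

# B ARMIJO GUARANTEES

### B.1 Part A: full participation

*Proof of Lemma 1. Step 1: no ridge.* Let $Ph=\sum_{k=1}^Kh(\mathbf z^k)\,a_k^0$ be the unregularized fit to $h$. Since $\mathbf a^0(\mathbf 0)=\mathbf 0$, integrating Assumption 1(ii) along a segment gives $\sum_k|a_k^0(\mathbf z)|\le\Lambda\|\mathbf z\|/\Delta$. Also $|h(\mathbf z^k)|\le\Delta\|h\|_*$. Thus

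$$\|Ph\|_*\le\Lambda\|h\|_* .$$

Write $f=T+R$, where $T=\boldsymbol\phi^\top\mathbf t$ is the Taylor polynomial of degree $p$ at $\mathbf 0$. Then $T(\mathbf 0)=0$ and $|R(\mathbf z)|\le L_p\|\mathbf z\|^{p+1}/(p+1)!$. The values of $T$ at $\mathbf z^0,\dots,\mathbf z^K$ form the vector $\boldsymbol\Phi\mathbf t$. So (1) with $\lambda=0$ returns the coefficients $\mathbf t$, and $PT=T$. Therefore

$$\|f-Pf\|_*=\|R-PR\|_*\le(1+\Lambda)\|R\|_*\le\frac{(1+\Lambda)L_p}{(p+1)!}\Delta^p .$$

If $\lambda=0$, then $M=Pf$ and the proof is complete.

*Step 2: ridge.* Write $\boldsymbol\beta_\lambda=\boldsymbol\beta_\lambda(\boldsymbol\mu)$. We have $t_\alpha=\Delta^{|\alpha|}\partial^\alpha f(\mathbf 0)/(\alpha!\sqrt{c_\alpha})$ and $\Delta\le1$, so $\|\mathbf t\|\le\Delta G$. The matrix $(\boldsymbol\Phi^\top\boldsymbol\Phi)^{-1}\boldsymbol\Phi^\top$ has norm $1/\omega$, so the splitting $f=T+R$ gives

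$$\|\boldsymbol\beta_0\|\le\Delta\Big(G+\frac{\sqrt{K+1}\,L_p}{(p+1)!\,\omega}\Big).$$

By (1), $\boldsymbol\beta_0-\boldsymbol\beta_\lambda=\lambda(\boldsymbol\Phi^\top\boldsymbol\Phi+\lambda\mathbf I)^{-1}\boldsymbol\beta_0$. Hence

$$\|M-Pf\|_*\le\sup_\Omega\|\nabla(M-Pf)\|\le\frac\Psi\Delta\cdot\frac{\lambda}{\omega^2}\|\boldsymbol\beta_0\|\le\kappa_{\rm reg}\Delta^p.\tag{6}$$

Add this to the bound of Step 1. □

*Proof of Theorem 1.* By the definition of the norm,

$$|f(x\mathbf d)-M(x\mathbf d)|\le x\,\varepsilon\|\mathbf d\|\qquad(0<x\le\eta).\tag{7}$$

Acceptance means $M(\eta\mathbf d)\le-c\eta s$, so taking $x=\eta$ gives (i). Dividing (7) by $x$ and letting $x\downarrow0$ gives $\nabla f(\mathbf 0)^\top\mathbf d\ge-(s+\varepsilon\|\mathbf d\|)$. Under the hypotheses of (ii), for $0<c'\le\bar c$,

$$f(\eta\mathbf d)\le-\eta\big(cs-\varepsilon\|\mathbf d\|\big)\le-c'\eta\big(s+\varepsilon\|\mathbf d\|\big)\le c'\eta\,\nabla f(\mathbf 0)^\top\mathbf d .$$

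This is (3), because $\nabla f(\mathbf 0)=\mathbf V^\top\nabla F(\mathbf w)$. Substituting $\varepsilon\|\mathbf d\|\le\theta cs$ into (i) and into $\bar c$ gives the remaining two claims. □

**Remark 2** (The uniform gradient bound). Theorems 1 and 2 do not need the source's bound $\sup_\Omega\|\nabla f-\nabla M\|\le\kappa_{eg}\Delta^p$, but it follows from the same identity. Differentiate $f-M=R-PR+(Pf-M)$. By Taylor's theorem, Assumption 1(ii) and (6), the three gradients have norms at most $L_p\Delta^p/p!$, $\Lambda L_p\Delta^p/(p+1)!$ and $\kappa_{\rm reg}\Delta^p$. These sum to $\kappa_{eg}\Delta^p$.

### B.2 Part B: random client sampling

*Proof of Theorem 2.* Let $W$ be as in Definition 1. By Markov's inequality, the event $\{W\le\kappa\}\cap\{\mathbf C\preceq\mathbf A\}$ has probability at least $1-D/\kappa^2-\pi$. On this event, $|\mathbf v^\top(\bar{\mathbf y}-\boldsymbol\mu)|\le\kappa\|\mathbf v\|_{\mathbf A}$ for the test vectors of every tested candidate. Thus (2) implies

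$$s=\mathbf u^\top\boldsymbol\mu\ge\underline s>0,\qquad \mathbf b^\top\boldsymbol\mu\le\mathbf b^\top\bar{\mathbf y}+\kappa\|\mathbf b\|_{\mathbf A}\le0 .$$

Every certified candidate is therefore accepted, and Theorem 1 together with $s\ge\underline s$ gives (i) and (ii). The bounds on $\pi$ follow by multiplying the inequalities of Lemma 3 by $\zeta$, which is zero when $m=N$. □
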